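\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbf{R}}
\def\olR{\overline{\mathbf{R}}}
\def\S{\mathbb{S}}
\def\X{\mathbb{X}}
\def\N{\mathbb{N}^*}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\I{\mathbf{I}}
\def\ee{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Cp}{cap}

\begin{document}

\title{Necessary and Sufficient Conditions for Fatou's Lemma\\ in Its Classic Form for Varying Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinberg, Kasyanov, and Liang proved Fatou's lemma in its classic form for weakly converging measures and lower semi-equicontinuous functions. This paper replaces their hypotheses with weaker ones and proves converses. We work with weak-strong convergence on the product of a measurable space and a metric space, which includes weak and setwise convergence. Fatou's inequality is proved under lower semi-convergence in capacity and a tail condition implied by each of the two integrability conditions used earlier. For nonnegative functions and a separable metric space, we find the smallest possible lower limit of the integrals over all sequences of measures with a given limit. For uniformly bounded functions on a separable metric space, the classic inequality holds along all subsequences and for all measures converging weakly to $\mu$ if and only if the functions have no thin wells with respect to $\mu$. This property allows rapid oscillations. For such functions on a Polish space, it holds for all atomless $\mu$ exactly when every subsequence has a further subsequence that is asymptotically lower semi-equicontinuous outside a countable set.
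\end{abstract}

\section{Introduction}\label{sec:intro}

Let finite measures $\mu_n$ converge to a finite measure $\mu$ on a space $\S$, and let $f_n$ be measurable functions. Fatou's lemma in its classic form is the inequality
\begin{equation}\label{eq:classic}
\int_\S\liminf_{n\to\infty}f_n(s)\,\mu(ds)\le\liminf_{n\to\infty}\int_\S f_n(s)\,\mu_n(ds).
\end{equation}
For nonnegative functions it is true under setwise convergence \cite[p.~231]{Roy}. Under weak convergence it can fail, and the general substitute is
\begin{equation}\label{eq:double}
\int_\S\liminf_{n\to\infty,\,s'\to s}f_n(s')\,\mu(ds)\le\liminf_{n\to\infty}\int_\S f_n(s)\,\mu_n(ds);
\end{equation}
see Serfozo~\cite{Ser} and Feinberg et al.~\cite{FKZ,FKL18}. Feinberg, Kasyanov, and Liang~\cite[Theorem~4.1]{FKL} recovered \eqref{eq:classic} for weakly converging measures, and allowed any lower semi-limit in measure on its left-hand side. Their theorem assumes lower semi-equicontinuity and one of two incomparable integrability conditions. Later work gives parametric versions \cite{FKR} and convergence theorems for other classes of integrands \cite{DMMS}. These Fatou-type results provide sufficient conditions. Necessary and sufficient conditions are known for the stronger uniform Fatou lemma under convergence in total variation \cite{FKZ16}.

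This paper weakens the hypotheses of \cite[Theorem~4.1]{FKL} and shows in what sense the new ones are necessary. We use weak-strong convergence on $\Omega\times\S$, where $\Omega$ is a measurable space and $\S$ is a metric space \cite{Sch,Bal01}, so that weak and setwise convergence are treated together. The results are as follows.
\begin{enumerate}
\item For an arbitrary metric space $\S$, Fatou's inequality holds under \emph{lower semi-convergence in capacity} and one tail condition (Theorem~\ref{thm:FL}). This contains the weak and the setwise theorems of \cite{FKL}. On a product space the bound can exceed the one given by the double lower limit along every subsequence (Example~\ref{ex:ws}).
\item For separable $\S$ and nonnegative functions, the bound is exact. Moreover, lower semi-convergence in capacity is necessary for the inequality to hold for all sequences of measures whose limit is at most $\mu$ (Theorem~\ref{thm:conv}). When the functions converge in capacity from both sides to an integrable limit, the tail condition is necessary too (Corollary~\ref{cor:leb}).
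\item For weak convergence on a separable space, lower semi-equicontinuity can be replaced with the \emph{absence of thin wells}. For nonnegative sequences bounded in $L^1(\mu)$, this condition is equivalent to the validity of \eqref{eq:classic} along all subsequences and for all measures converging to $\mu$ (Theorem~\ref{thm:wells}). For uniformly bounded functions on a Polish space, Theorem~\ref{thm:atomless} describes the sequences having this property for all atomless $\mu$.
\end{enumerate}
The converses in Theorems~\ref{thm:conv} and~\ref{thm:wells} concern the class of all converging sequences of measures. For one particular sequence, \eqref{eq:classic} may hold without these conditions.

Asking for conditions that work for all weakly converging sequences goes back to Billingsley and Tops{\o}e~\cite{BT} and Tops{\o}e~\cite{Top}, who characterized uniformity classes and preservation of weak convergence under varying mappings; see \cite{LSW} for one-sided uniform convergence. Our condition \eqref{eq:J} is a one-sided relative of Tops{\o}e's. The double lower limit is the lower $\Gamma$-limit \cite{DM}, and its relation to equi-semicontinuity is studied in \cite{SW,DSW}. For weak convergence, our sufficiency statements amount to using \eqref{eq:double} for truncated functions along suitable subsequences. For weak-strong convergence, the lower semicontinuity theorems of Young measure theory \cite{Bal84,Bal01} also lead to the double lower limit. That bound is no longer exact, and a different lower limit and a different construction of extremal measures are needed.

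Section~\ref{sec:known} recalls definitions and the theorem being improved. Section~\ref{sec:semi} introduces the lower limit in capacity. Section~\ref{sec:FL} proves Fatou's lemma and its converse. Section~\ref{sec:classic} deals with the classic form for weakly converging measures, and Section~\ref{sec:leb} with Lebesgue's theorem.

\section{Convergence of Measures and Known Forms of Fatou's Lemma}\label{sec:known}

Let $(\Omega,\F)$ be a measurable space, $\S$ a metric space, $\X:=\Omega\times\S$, and $\Sigma:=\F\otimes\B(\S)$. All measures are finite. Functions are measurable and, unless stated otherwise, take values in $\olR=[-\infty,+\infty]$. Integrals appearing in statements are assumed to be defined. We write $\hat\nu$ for the marginal of $\nu$ on $\Omega$, $\I_A$ for the indicator of $A$, and $[f]_K:=\max\{-K,\min\{f,K\}\}$.

An \emph{index set} is an infinite subset of $\N=\{1,2,\ldots\}$. For index sets $N_1\supset N_2\supset\cdots$ there is an index set $N'\subset N_1$ with $N'\setminus N_i$ finite for each $i$. We call it a \emph{diagonal set}.

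\begin{definition}[Weak-strong convergence]
Measures $\mu_n$ on $\X$ \emph{ws-converge} to $\mu$ if $\mu_n(F\times\cdot)$ converges weakly to $\mu(F\times\cdot)$ for each $F\in\F$.
\end{definition}

If $\Omega$ is a singleton, this is weak convergence on $\S$, and we speak of the \emph{weak case}. If $\S$ is a singleton, this is setwise convergence on $\Omega$, the \emph{setwise case}.

In the weak case, let $B_\delta(s)$ be the open ball with center $s$ and radius $\delta$. For an index set $N$ put
\[
f_{n,\delta}(s):=\inf_{s'\in B_\delta(s)}f_n(s'),\qquad
h_N(s):=\sup_{\delta>0}\liminf_{n\in N}f_{n,\delta}(s)=\liminf_{n\in N,\,s'\to s}f_n(s').
\]
The function $f_{n,\delta}$ is upper semi-continuous and $h_N$ is lower semi-continuous. A real-valued sequence $\{f_n\}$ is \emph{lower semi-equicontinuous} if $\sup_n[f_n(s)-f_{n,\delta}(s)]\to0$ as $\delta\downarrow0$ for each $s$. In that case $h_N=\liminf_{n\in N}f_n$ for each $N$.

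We say that $\{f_n\}$ \emph{lower semi-converges to $f$ in measure $\mu$} if $\mu(f_n<t<f)\to0$ for each $t\in\R$. For real-valued $f$ this is equivalent to the definition in \cite{FKL}, namely $\mu(f_n\le f-\ee)\to0$ for each $\ee>0$. Indeed, $\{f_n<t<f\}\subset\{f_n\le f-\ee\}\cup\{t<f<t+\ee\}$, and $\{f_n\le f-\ee,\ |f|\le K\}$ is covered by the sets $\{f_n<t<f\}$ with $t$ in a finite grid.

The following two integrability conditions are used in \cite{FKL18,FKL}.
\begin{itemize}
\item[\textbf{A.}] $\lim_{K\to\infty}\limsup_n\int_{\{f_n^-\ge K\}}f_n^-\,d\mu_n=0$.
\item[\textbf{M.}] There are real-valued $g_n\le f_n$ with $-\infty<\int\bar g\,d\mu\le\liminf_n\int g_n\,d\mu_n$. Here $\bar g(s):=\limsup_{n\to\infty,\,s'\to s}g_n(s')$ in the weak case, and $\bar g:=\limsup_ng_n$ in the setwise case.
\end{itemize}

\begin{theorem}[{Feinberg, Kasyanov, and Liang \cite[Theorem~4.1]{FKL}}]\label{thm:known}
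Let $\mu_n$ converge weakly to $\mu$ on a metric space. Let $\{f_n\}$ be lower semi-equicontinuous and lower semi-converge in measure $\mu$ to a real-valued function $f$. If \textbf{\upshape A} or \textbf{\upshape M} holds, then $\int f\,d\mu\le\liminf_n\int f_n\,d\mu_n$.
\end{theorem}

For setwise convergence the same conclusion holds without semi-equicontinuity \cite[Theorem~4.4 and Corollary~4.5]{FKL}.

\section{Semi-Convergence in Capacity}\label{sec:semi}

Fix a measure $\mu$ on $\X$ and set $P:=\hat\mu$. We measure the size of a subset of $\X$ by the $P$-measure of its projection, as is customary in the general theory of processes. The following version of the projection requires no regularity of $\S$.

\begin{lemma}[Essential projection]\label{lm:pr}
For each $E\in\Sigma$ there are a set $\pr E\in\F$ and a measure $\sigma_E$ concentrated on $E$ such that $\hat\sigma_E=\I_{\pr E}P$ and
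\begin{equation}\label{eq:pr}
\nu\big(E\setminus(\pr E\times\S)\big)=0\qquad\text{whenever }\hat\nu\ll P.
\end{equation}
\end{lemma}

\begin{proof}
Consider all $F\in\F$ for which some measure concentrated on $E$ has marginal $\I_FP$. This family is closed under taking measurable subsets and countable disjoint unions, and hence under countable unions. Let $\pr E$ be a member of maximal $P$-measure. Suppose that $\hat\nu\ll P$ and that the restriction $\nu'$ of $\nu$ to $E\setminus(\pr E\times\S)$ is nonzero. Put $p:=d\hat\nu'/dP$. The measure $p(\omega)^{-1}\I_{\{p>0\}}(\omega)\nu'(d\omega,ds)$ has marginal $\I_{\{p>0\}}P$. The set $\{p>0\}\setminus\pr E$ has positive measure, which contradicts maximality.
\end{proof}

Taking $\nu=\sigma_E$ shows that $\pr E$ is the smallest set satisfying \eqref{eq:pr}, up to null sets. Therefore, up to null sets, $\pr$ is monotone, $\pr(E\cup E')\subset\pr E\cup\pr E'$, and $\pr E\subset F$ if $E\subset F\times\S$. Define the \emph{capacity}
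\[
\Cp(E):=P(\pr E).
\]
It is monotone and subadditive. In the setwise case $\Cp=\mu$. In the weak case $\Cp(E)=\mu(\S)$ for every nonempty $E$.

\begin{definition}[Avoidance]
A set is \emph{elementary} if it is a finite union of sets $F\times G$ with $F\in\F$ and $G$ open. Sets $A_n\in\Sigma$ \emph{avoid} a set $C\in\Sigma$ along an index set $N$ if for each $\ee>0$ there is an elementary set $U$ such that
\[
\mu(C\setminus U)<\ee\qquad\text{and}\qquad\limsup_{n\in N}\Cp(A_n\cap U)<\ee .
\]
\end{definition}

The avoided sets form a $\sigma$-ideal containing the $\mu$-null sets. Indeed, a countable union differs from a finite subunion by a set of small measure, finite unions of elementary sets are elementary, and the capacity is subadditive.

For rational $r$, choose a set $C_r$ of maximal measure among those avoided by $\{f_n<r\}$ along $N$. It contains every other such set up to a null set. The \emph{lower limit in capacity} of $\{f_n\}$ along $N$ is
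\[
\ell_N(x):=\sup\{r\in\mathbb Q:\ x\in C_r\},\qquad\sup\emptyset:=-\infty .
\]
Since $\{\ell_N>t\}=\bigcup_{r>t}C_r$, the following properties hold for each real $t$:
\begin{itemize}
\item[(L1)] the sets $\{f_n<t\}$ avoid $\{\ell_N>t\}$ along $N$;
\item[(L2)] if the sets $\{f_n<t\}$ avoid $C$ along $N$, then $\ell_N\ge t$ $\mu$-a.e.\ on $C$.
\end{itemize}
Thus $f\le\ell_N$ a.e.\ if and only if $\{f_n<t\}$ avoid $\{f>t\}$ along $N$ for each $t$. Also, $\ell_{N'}\ge\ell_N$ a.e.\ if $N'\setminus N$ is finite.

\begin{definition}[Semi-convergence in capacity]\label{def:cap}
The sequence $\{f_n\}$ \emph{lower semi-converges to $f$ in capacity} (with respect to $\mu$) if each index set contains an index set $N$ with $f\le\ell_N$ $\mu$-a.e.
\end{definition}

An index set $N$ is called \emph{stable} if $\ell_{N'}=\ell_N$ a.e.\ for all index sets $N'\subset N$.

\begin{lemma}\label{lm:stable}
Each index set contains a stable one. Hence $\{f_n\}$ lower semi-converges to $f$ in capacity if and only if $f\le\ell_N$ a.e.\ for every stable $N$.
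\end{lemma}

\begin{proof}
Put $\Phi(N):=\int\arctan\ell_N\,d\mu$. Starting from the given set $N_0$, choose $N_i\subset N_{i-1}$ with $\Phi(N_i)\ge\sup_{M\subset N_{i-1}}\Phi(M)-1/i$. Let $N$ be a diagonal set. For $N'\subset N$ we have $\Phi(N')\le\Phi(N_i)+1/i\le\Phi(N)+1/i$ for each $i$. Since $\ell_{N'}\ge\ell_N$ a.e., these functions coincide a.e.
\end{proof}

The next lemma relates $\ell_N$ to the familiar lower limits.

\begin{lemma}\label{lm:id}
\begin{itemize}
\item[\rm(i)] In the weak case, $\ell_N=h_N$ $\mu$-a.e.
\item[\rm(ii)] In the setwise case, lower semi-convergence in capacity is equivalent to lower semi-convergence in measure.
\item[\rm(iii)] If $\S$ is a Borel subset of a Polish space, then $\ell_N(\omega,s)\ge\liminf_{n\in N,\,s'\to s}f_n(\omega,s')$ $\mu$-a.e.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For each $m$, the interior of $\bigcap_{n\in N,\,n\ge m}\{f_n\ge t\}$ is avoided by $\{f_n<t\}$. These interiors cover $\{h_N>t\}$, so $h_N\le\ell_N$ a.e. Conversely, apply (L1) with $\ee<\mu(\S)$. The resulting open set $U$ is disjoint from $\{f_n<t\}$ for large $n\in N$, so $h_N\ge t$ on $U$. Letting $\ee\downarrow0$ gives $h_N\ge t$ a.e.\ on $\{\ell_N>t\}$.

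(ii) Here $A_n$ avoid $C$ along $N$ exactly when $\mu(A_n\cap C)\to0$ along $N$. So $f\le\ell_N$ a.e.\ means lower semi-convergence in measure along $N$. It remains to recall that a numerical sequence tends to zero if each subsequence has a further subsequence that does.

(iii) Let $\{G_j\}$ be a countable base of $\S$. Let $F_{j,m}$ be the set of $\omega$ such that $f_n(\omega,\cdot)\ge t$ on $G_j$ for all $n\in N$ with $n\ge m$. By the measurable projection theorem, $F_{j,m}$ belongs to the $P$-completion of $\F$. After removal of a null set, $F_{j,m}\times G_j$ is elementary and is avoided by $\{f_n<t\}$. These sets cover, up to a null set, the set where the double lower limit exceeds $t$. Now use (L2).
\end{proof}

Consider the weak case with separable $\S$. We call $N$ \emph{regular} if $\inf_Gf_n$ converges in $\olR$ along $N$ for each $G$ in a fixed countable base. Each index set contains a regular one; this is the usual proof of $\Gamma$-compactness \cite[Chapter~8]{DM}. Choosing a basic set $G$ with $s\in G\subset B_\delta(s)$, we obtain for regular $N$
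\begin{equation}\label{eq:reg}
\limsup_{n\in N}f_{n,\delta}(s)\le h_N(s),\qquad s\in\S,\ \delta>0 .
\end{equation}
In particular, $h_{N'}=h_N$ everywhere for all index sets $N'\subset N$.

\begin{lemma}\label{lm:J}
In the weak case with separable $\S$, the sequence $\{f_n\}$ lower semi-converges to $f$ in capacity if and only if
\begin{equation}\label{eq:J}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mu(f_{n,\delta}<t<f)=0\qquad\text{for each }t\in\R .
\end{equation}
\end{lemma}

\begin{proof}
For regular $N$, \eqref{eq:reg} gives $\mu(h_N<t<f)\le\liminf_{n\in N}\mu(f_{n,\delta}<t<f)$ for each $\delta$. So \eqref{eq:J} implies $f\le h_N$ a.e. If \eqref{eq:J} fails, there are $t$, $\ee>0$, and $n_1<n_2<\cdots$ such that the sets $D_k:=\{f_{n_k,1/k}<t<f\}$ have measure at least $\ee$. For any index set $N\subset\{n_k\}$, the upper limit of the sets $D_k$ with $n_k\in N$ has measure at least $\ee$, and $h_N\le t<f$ on it. Both assertions now follow from Lemma~\ref{lm:id}(i).
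\end{proof}

\section{Fatou's Lemma and Its Converse for Varying Measures}\label{sec:FL}

\subsection{Fatou's lemma for ws-converging measures}

We replace conditions \textbf{A} and \textbf{M} with the following one, which permits cancellation between the positive and negative tails.
\begin{itemize}
\item[\textbf{T.}] $\limsup_{K\to\infty}\tau_K\ge0$, where $\tau_K:=\liminf_n\int(f_n-[f_n]_K)\,d\mu_n$.
\end{itemize}
It holds automatically if the functions $f_n$ are uniformly bounded below.

\begin{theorem}[Fatou's lemma]\label{thm:FL}
Let $\S$ be a metric space, and let $\{f_n\}$ lower semi-converge to $f$ in capacity with respect to $\mu$. Let $\mu_n$ ws-converge to a measure $\lambda\ll\mu$. Then
\begin{equation}\label{eq:trunc}
\int[f]_K\,d\lambda\le\liminf_{n\to\infty}\int[f_n]_K\,d\mu_n,\qquad K>0 .
\end{equation}
If, in addition, condition \textbf{\upshape T} holds, then
\begin{equation}\label{eq:FL}
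\int f\,d\lambda\le\liminf_{n\to\infty}\int f_n\,d\mu_n .
\end{equation}
\end{theorem}

The following example shows that capacity cannot be replaced with either of the two simpler notions suggested by the weak case.

\begin{example}\label{ex:ws}
Let $\S=[0,1]$, and let $\xi_n$ be independent random variables on a probability space $(\Omega,\F,P)$, uniformly distributed on $(0,1)$.

(a) Take $\mu=P\otimes\delta_0$ and $f_n(\omega,s)=(1-s/\xi_n(\omega))^+$. Along each index set, $\liminf\xi_n=0$ a.s. Hence the double lower limit in Lemma~\ref{lm:id}(iii) vanishes $\mu$-a.e.\ along every subsequence. However, for $t<1$ and $U=\Omega\times[0,\eta)$,
\[
\Cp(\{f_n<t\}\cap U)\le P\big(\xi_n<\eta/(1-t)\big)\le\eta/(1-t).
\]
So $\{f_n\}$ lower semi-converges to $1$ in capacity. Theorem~\ref{thm:FL} gives $\liminf_n\int f_n\,d\mu_n\ge1=\int\liminf_nf_n\,d\mu$ whenever $\mu_n$ ws-converges to $\mu$, whereas the double lower limit gives the bound $0$.

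(b) Take $\mu=P\otimes\mathrm{Leb}$, $f=1$, and $f_n(\omega,s)=\I_{\{s\ne\xi_n(\omega)\}}$. The $\delta$-neighborhood in $s$ of $\{f_n<1\}$ has measure at most $2\delta$, so the direct analogue of \eqref{eq:J} holds. The measures $\mu_n=P(d\omega)\delta_{\xi_n(\omega)}(ds)$ ws-converge to $\mu$, because for bounded $\varphi$ the orthogonal sequence $\varphi(\xi_n)-\int_0^1\varphi(s)\,ds$ tends weakly to zero in $L^2(P)$. But $\int f_n\,d\mu_n=0$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:FL}]
We first show that for each $\gamma>0$ there is $\ee>0$ such that
\begin{equation}\label{eq:contig}
\Cp(E)<\ee\quad\Longrightarrow\quad\mu_n(E)\le\gamma+o(1),
\end{equation}
where $o(1)$ does not depend on $E$. The marginals $\hat\mu_n$ converge setwise to $\hat\lambda\ll P$. Put $Q:=P+\sum_n2^{-n}\hat\mu_n/(1+\hat\mu_n(\Omega))$ and $\Omega_0:=\{dP/dQ=0\}$. Then $\hat\mu_n(\Omega_0)\to0$, and $Q\ll P$ on $\Omega\setminus\Omega_0$. By the Vitali--Hahn--Saks theorem, $\sup_n\hat\mu_n(F)\to0$ as $Q(F)\to0$. Hence there is $\ee>0$ such that $P(F)<\ee$ implies $\sup_n\hat\mu_n(F\setminus\Omega_0)\le\gamma$. Applying \eqref{eq:pr} to the restriction of $\mu_n$ to $(\Omega\setminus\Omega_0)\times\S$, we get
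\[
\mu_n(E)\le\hat\mu_n(\Omega_0)+\hat\mu_n(\pr E\setminus\Omega_0).
\]
This proves \eqref{eq:contig}. Decreasing $\ee$, we may also assume that $\mu(D)<\ee$ implies $\lambda(D)<\gamma$.

Fix $K$. Choose an index set $N$ along which the lower limit in \eqref{eq:trunc} is a limit and $f\le\ell_N$ a.e. For $t\in\R$, (L1) provides an elementary set $U$ with $\lambda(\{f>t\}\setminus U)<\gamma$ and $\limsup_{n\in N}\Cp(\{f_n<t\}\cap U)<\ee$. Write $U$ as a finite union of sets $F_i\times G_i$ with disjoint $F_i$ and open $G_i$. The portmanteau theorem gives $\liminf_n\mu_n(U)\ge\lambda(U)$. Therefore,
\[
\liminf_{n\in N}\mu_n(f_n\ge t)\ge\lambda(U)-\gamma\ge\lambda(f>t)-2\gamma .
\]
Since $\gamma$ is arbitrary, $\liminf_{n\in N}\mu_n(f_n\ge t)\ge\lambda(f>t)$. Now \eqref{eq:trunc} follows from the identity
\[
\int[f_n]_K\,d\mu_n=-K\mu_n(\X)+\int_{-K}^K\mu_n(f_n\ge t)\,dt
\]
and the ordinary Fatou lemma on $[-K,K]$.

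By \eqref{eq:trunc}, $\liminf_n\int f_n\,d\mu_n\ge\int[f]_K\,d\lambda+\tau_K$ for every $K$. If $\int f\,d\lambda=-\infty$, then \eqref{eq:FL} is trivial. Otherwise, let $K\to\infty$ along a sequence realizing the upper limit in \textbf{T}.
\end{proof}

\begin{lemma}\label{lm:T}
Condition \textbf{\upshape A} implies \textbf{\upshape T}. If $\mu_n$ converges to $\mu$ weakly or setwise, then the corresponding condition \textbf{\upshape M} implies \textbf{\upshape T}.
\end{lemma}

\begin{proof}
The first claim follows from $f_n-[f_n]_K\ge-f_n^-\I_{\{f_n^-\ge K\}}$. Assume \textbf{M}. By Lemma~\ref{lm:id}(i, ii), $\{-g_n\}$ lower semi-converges to $-\bar g$ in capacity. So \eqref{eq:trunc} gives $\limsup_n\int[g_n]_K\,d\mu_n\le\int[\bar g]_K\,d\mu$. The map $y\mapsto y-[y]_K$ is nondecreasing, and hence
\[
\tau_K\ge\liminf_n\int(g_n-[g_n]_K)\,d\mu_n\ge\int\bar g\,d\mu-\int[\bar g]_K\,d\mu .
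\]
The right-hand side either equals $+\infty$ or tends to $0$ as $K\to\infty$.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:known}, the Borel--Cantelli lemma shows that each index set contains $N$ with $f\le\liminf_{n\in N}f_n=h_N$ a.e. Thus Theorem~\ref{thm:FL} contains Theorem~\ref{thm:known} on every metric space. By Lemma~\ref{lm:id}(ii), it also contains the setwise results of \cite{FKL}.

\begin{example}[Condition \textbf{T} holds, while \textbf{A} and \textbf{M} fail]
Let $\mu_n=\mu$ be the Lebesgue measure on $\S=[0,1]$. Enumerate the closed dyadic intervals $I_n$ in the order of nonincreasing length. Let $f_n$ equal $|I_n|^{-1}$ on the left half of $I_n$, $-|I_n|^{-1}$ on the right half, and $0$ elsewhere. Then \eqref{eq:J} holds with $f=0$, and $\tau_K=0$ by symmetry. So Theorem~\ref{thm:FL} gives the exact bound $0$, although $h_{\N}\equiv-\infty$.

Condition \textbf{A} clearly fails. Suppose that \textbf{M} holds. Since $\int g_n\,d\mu\le0$, the integral of $\bar g$ is finite, and $\bar g(s)<\infty$ for some $s$. Hence the functions $g_n$, for large $n$, are uniformly bounded above near $s$. Let $N:=\{n:s\in I_n\}$. Then $\limsup_{n\in N}\int_{I_n}g_n\,d\mu\le-1/2$. Since $g_n\le0$ outside $I_n$, also $\limsup_{n\in N}\int_{\S\setminus I_n}g_n\,d\mu\le\int\bar g\,d\mu$. These two inequalities contradict \textbf{M}.
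\end{example}

\subsection{The exact bound and the converse}

The following theorem shows that the bound in Theorem~\ref{thm:FL} cannot be improved. By adding a constant, it extends to functions that are uniformly bounded below.

\begin{theorem}[Converse to Fatou's lemma]\label{thm:conv}
Let $\S$ be separable and $f_n\ge0$.
\begin{itemize}
\item[\rm(i)] For each measure $\lambda\le\mu$,
\begin{equation}\label{eq:exact}
\inf\Big\{\liminf_{n\to\infty}\int f_n\,d\mu_n:\ \mu_n\text{ ws-converges to }\lambda\Big\}=\inf_{N\text{ stable}}\int\ell_N\,d\lambda .
\end{equation}
The left-hand side does not change if we require $\mu_n(\X)=\lambda(\X)$ for all $n$.
\item[\rm(ii)] Let $f\ge0$. Inequality \eqref{eq:FL} holds for all $\lambda\le\mu$ and all $\mu_n$ ws-converging to $\lambda$ if and only if $\{f_n\}$ lower semi-converges to $f$ in capacity.
\end{itemize}
\end{theorem}

Taking $f=\liminf_nf_n$ in (ii) gives a criterion for the classic form. By Lemma~\ref{lm:J}, the condition in (ii) is \eqref{eq:J} in the weak case. By Lemma~\ref{lm:id}(ii), in the setwise case it is lower semi-convergence in measure, so this hypothesis of \cite[Theorem~4.4]{FKL} is necessary in the sense of (ii).

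The proof uses two lemmas. Given sets $A_n\in\Sigma$, we call a measure $\nu$ \emph{reachable} along $N$ if there are measures $\nu_n$ concentrated on $A_n$ that ws-converge to $\nu$ along $N$. This property passes to every index set $N'$ with $N'\setminus N$ finite. After rescaling, we may always assume that $\nu_n(\X)\le\nu(\X)$. Consequently, by dominated convergence for series, a countable sum of measures reachable along $N$ is reachable along $N$ if its total mass is finite.

The first lemma is a dichotomy of the max-flow min-cut type.

\begin{lemma}\label{lm:dich}
Let $\S$ be separable, $\lambda\le\mu$, and $A_n\in\Sigma$. Each index set $N$ contains an index set along which at least one of the following holds:
\begin{itemize}
\item[\rm(a)] the sets $A_n$ avoid a set on which $\lambda$ is concentrated;
\item[\rm(b)] some nonzero measure $\nu\le\lambda$ is reachable.
\end{itemize}
\end{lemma}

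\begin{proof}
Choose a countable algebra $\B_0\subset\B(\S)$ that contains a base of the topology and satisfies $\mu(\Omega\times\partial B)=0$ for all $B\in\B_0$. It can be generated by balls with centers in a countable dense set and suitable radii. For $B\in\B_0$ put
\[
H_{n,B}:=\pr(A_n\cap(\Omega\times B)),\qquad\sigma_{n,B}:=\sigma_{A_n\cap(\Omega\times B)} .
\]
Choose a countable algebra $\F_0\subset\F$ containing all $H_{n,B}$ and such that fixed versions of the densities $d\lambda(\cdot\times B)/dP$, $B\in\B_0$, are $\sigma(\F_0)$-measurable. Exhaust $\F_0$ and $\B_0$ by increasing finite algebras. The products of their atoms form a refining sequence of finite partitions $\Pi_m$ of $\X$. Let $\mathcal R$ be the countable algebra generated by these partitions.

\emph{Step 1: filling the cells.} Fix $n$ and $m$. List the cells of $\Pi_m$ as $R_j=F_j\times B_j$, and put $H_j:=F_j\cap H_{n,B_j}$. Define successively
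\[
p_j:=c_j\I_{H_j}\Big(1-\sum_{i<j}p_i\Big),
\]
where $c_j$ is the largest number in $[0,1]$ for which $\int p_j\,dP\le\lambda(R_j)$. Then $p_j\ge0$ and $\sum_jp_j\le1$. Set
\[
\nu_{n,m}:=\sum_jp_j(\omega)\,\sigma_{n,B_j}(d\omega,ds),\qquad U_{n,m}:=\bigcup_{j:\,c_j=1}R_j .
\]
The $j$th summand is concentrated on $A_n\cap R_j$ and has marginal $p_jP$. Thus $\nu_{n,m}(R_j)\le\lambda(R_j)$, with equality if $c_j<1$. If $c_j=1$, then $\sum_ip_i=1$ on $H_j$, and $H_j$ contains $\pr(A_n\cap R_j)$ up to a null set. Therefore,
\begin{equation}\label{eq:cut}
\lambda(\X\setminus U_{n,m})\le\nu_{n,m}(\X),\qquad\Cp(A_n\cap U_{n,m})\le\nu_{n,m}(\X).
\end{equation}
For each $m$ there are finitely many possible sets $U_{n,m}$. Choose $N_1\subset N$ such that, for every $m$, the set $U_{n,m}$ equals a fixed set $U_m$ for large $n\in N_1$, and $\nu_{n,m}(\X)\to a_m$ along $N_1$. Put $a:=\inf_ma_m$.

\emph{Step 2: the case $a=0$.} Let $C:=\{d\lambda/d\mu>0\}$. The restriction of $\mu$ to $C$ is absolutely continuous with respect to $\lambda$. By \eqref{eq:cut}, a suitable choice of $m$ makes both $\mu(C\setminus U_m)$ and $\limsup_{n\in N_1}\Cp(A_n\cap U_m)$ arbitrarily small. Replacing the sets $B_j$ with their interiors removes a $\mu$-null set from $U_m$ and makes it elementary. So (a) holds along $N_1$.

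\emph{Step 3: the case $a>0$.} Choose $n_1<n_2<\cdots$ in $N_1$ such that $\nu_k:=\nu_{n_k,k}$ has mass greater than $a/2$. Passing to a subsequence of the indices $k$, assume that $\nu_k(R)$ converges for each $R\in\mathcal R$. The limit is finitely additive and bounded by $\lambda$ on $\mathcal R$. Hence it agrees on $\mathcal R$ with a measure $\nu=\theta\lambda$, where $\theta$ is $\sigma(\mathcal R)$-measurable and $0\le\theta\le1$. Moreover, $\nu(\X)\ge a/2$.

Fix $B\in\B_0$, and let $q_k$ and $q$ be the densities of $\nu_k(\cdot\times B)$ and $\nu(\cdot\times B)$ with respect to $P$. For large $k$, $q_k$ is a sum of some of the functions $p_j$. So it is $\sigma(\F_0)$-measurable and takes values in $[0,1]$. The density $q$ also has a $\sigma(\F_0)$-measurable version. This is true by the choice of $\F_0$ when $\theta$ is $\mathcal R$-simple, and follows in general by approximation in $L^1(\lambda)$. Since $\int_Fq_k\,dP\to\int_Fq\,dP$ for $F\in\F_0$, the bounded sequence $q_k$ converges weakly to $q$ in $L^2(\Omega,\sigma(\F_0),P)$. Conditioning $\I_F$ on $\sigma(\F_0)$, we obtain
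\[
\nu_k(F\times B)\to\nu(F\times B),\qquad F\in\F,\ B\in\B_0 .
\]
Each open set $G$ is an increasing union of sets in $\B_0$. Thus $\liminf_k\nu_k(F\times G)\ge\nu(F\times G)$, and the masses $\nu_k(F\times\S)$ converge to $\nu(F\times\S)$. By the portmanteau theorem, $\nu_k$ ws-converges to $\nu$. So (b) holds.
\end{proof}

\begin{lemma}\label{lm:exh}
Let $\S$ be separable and $\lambda\le\mu$. Suppose that every set avoided by $A_n$ along some index set contained in $N$ is $\lambda$-null. Then $\lambda$ is reachable along some index set $N'\subset N$.
\end{lemma}

\begin{proof}
Set $N_0:=N$ and $\lambda_0:=\lambda$. Let $\beta_i$ be the supremum of the masses of the measures $\nu\le\lambda_{i-1}$ that are reachable along some index set contained in $N_{i-1}$. The zero measure is always among them. Choose such a measure $\nu^i$ with mass at least $\beta_i/2$, reachable along $N_i\subset N_{i-1}$, and put $\lambda_i:=\lambda_{i-1}-\nu^i$. Then $\sum_i\beta_i\le2\lambda(\X)$, so $\beta_i\to0$.

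Let $N'$ be a diagonal set and $\lambda_\infty:=\lambda-\sum_i\nu^i$. A measure $\nu\le\lambda_\infty$ reachable along an index set contained in $N'$ has mass at most $\beta_i$ for every $i$, and hence is zero. By Lemma~\ref{lm:dich}, $\lambda_\infty$ is concentrated on a set avoided along an index set contained in $N'$. That set is $\lambda$-null, so $\lambda_\infty=0$. Thus $\lambda=\sum_i\nu^i$ is reachable along $N'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(i) Let $\mu_n$ ws-converge to $\lambda$. Choose a stable $N$ along which $\int f_n\,d\mu_n$ tends to its lower limit. Theorem~\ref{thm:FL}, applied to this subsequence and $f=\ell_N$, gives the inequality ``$\ge$'' in \eqref{eq:exact}.

For the opposite inequality, fix $\ee>0$ and a stable $N$ with $\int\ell_N\,d\lambda<\infty$. Since $\ell_N\ge0$ a.e., we have $\lambda=\sum_{j\ge1}\lambda^j$, where $\lambda^j$ is the restriction of $\lambda$ to $\{(j-1)\ee\le\ell_N<j\ee\}$. Suppose that the sets $\{f_n<j\ee\}$ avoid $C$ along an index set contained in $N$. By (L2) and stability, $\ell_N\ge j\ee$ a.e.\ on $C$, so $\lambda^j(C)=0$.

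We may therefore apply Lemma~\ref{lm:exh} successively for $j=1,2,\ldots$, with $A_n=\{f_n<j\ee\}$, and pass to a diagonal set $N'$. We obtain measures $\lambda_n^j$ concentrated on $\{f_n<j\ee\}$, with $\lambda_n^j(\X)\le\lambda^j(\X)$, that ws-converge to $\lambda^j$ along $N'$. By dominated convergence, $\mu_n:=\sum_j\lambda_n^j$ ws-converges to $\lambda$ along $N'$. For $n\in N'$,
\[
\int f_n\,d\mu_n\le\sum_jj\ee\lambda^j(\X)\le\int\ell_N\,d\lambda+\ee\lambda(\X).
\]
Set $\mu_n:=\lambda$ for $n\notin N'$. Since $\ee$ is arbitrary, \eqref{eq:exact} follows. If $\lambda\ne0$, the masses can be made equal by multiplying $\mu_n$, for large $n$, by $\lambda(\X)/\mu_n(\X)\to1$. The case $\lambda=0$ is trivial.

(ii) Sufficiency is Theorem~\ref{thm:FL}. If the semi-convergence fails, then Lemma~\ref{lm:stable} gives a stable $N$ and numbers $t<t'$ such that $C:=\{\ell_N<t<t'<f\}$ has positive measure. For $\lambda:=\I_C\mu$, the right-hand side of \eqref{eq:exact} is at most $t\mu(C)<\int f\,d\lambda$. Hence \eqref{eq:FL} fails for some sequence $\{\mu_n\}$.
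\end{proof}

\section{The Classic Form for Weakly Converging Measures}\label{sec:classic}

This section concerns the weak case. We look for the property of $\{f_n\}$ and $\mu$ that can take the place of lower semi-equicontinuity in Theorem~\ref{thm:known}.

\subsection{Sequences without thin wells}

\begin{definition}[Absence of thin wells]\label{def:wells}
The sequence $\{f_n\}$ \emph{has no thin wells with respect to $\mu$} if, for every closed set $C$, all real $t<t'$, and every $\ee>0$, there is $\delta>0$ such that for all sufficiently large $n$
\begin{equation}\label{eq:wells}
\mu(C\cap\{f_n<t'\})<\delta\quad\Longrightarrow\quad\mu(C\cap\{f_{n,\delta}<t\})<\ee .
\end{equation}
\end{definition}

The set $\{f_{n,\delta}<t\}$ is the $\delta$-neighborhood of $\{f_n<t\}$. Thus $f_n$ may drop abruptly. What is excluded is that low values come close to a substantial part of $C$ while slightly higher sublevel sets occupy almost none of $C$.

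\begin{theorem}[Necessary and sufficient conditions for the classic form]\label{thm:wells}
Let $\S$ be a separable metric space. Consider the following statements.
\begin{itemize}
\item[\rm(a)] The sequence $\{f_n\}$ has no thin wells with respect to $\mu$.
\item[\rm(b)] Each index set contains an index set $N$ with $h_N=\liminf_{n\in N}f_n$ $\mu$-a.e.
\item[\rm(c)] If, along an index set $N$, the measures $\mu_n$ converge weakly to $\mu$, condition \textbf{\upshape T} holds, and $f_n$ lower semi-converges to $f$ in measure $\mu$, then $\int f\,d\mu\le\liminf_{n\in N}\int f_n\,d\mu_n$.
\item[\rm(d)] If, along an index set $N$, the measures $\mu_n$ converge weakly to $\mu$ and condition \textbf{\upshape T} holds, then \eqref{eq:classic} holds along $N$.
\end{itemize}
Then {\rm(a)$\Leftrightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)}. If $f_n\ge0$ and $\sup_n\int f_n\,d\mu<\infty$, then all four statements are equivalent. For arbitrary $f_n$, statement {\rm(a)} holds if and only if {\rm(d)} holds for the sequence $\{[f_n]_K\}$ for every $K>0$.
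\end{theorem}

\begin{example}[Thin wells]
Let $\mu$ be the Lebesgue measure on $[0,1]$ and $f_n(s)=\min\{1,n\operatorname{dist}(ns,\mathbb Z)\}$. These continuous functions converge to $1$ in measure. They violate \eqref{eq:wells}, because $\mu(f_n<1)\le2/n$ while $f_{n,\delta}\equiv0$ for large $n$. The uniform distributions $\mu_n$ on $\{1/n,2/n,\ldots,1\}$ converge weakly to $\mu$, and $\int f_n\,d\mu_n=0$. So (c) fails as well.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:wells}]
(a)$\Rightarrow$(b). Let $N$ be regular. We always have $h_N\le\liminf_{n\in N}f_n$. If equality fails on a set of positive measure, then by inner regularity there are $t<t'$ and a closed set $C$ with $\mu(C)>0$ such that
\begin{equation}\label{eq:gap}
h_N<t<t'<\liminf_{n\in N}f_n\qquad\text{on }C .
\end{equation}
Along $N$ we have $\mu(C\cap\{f_n<t'\})\to0$. By \eqref{eq:reg}, $\mu(C\cap\{f_{n,\delta}<t\})\to\mu(C)$ for every $\delta$. This contradicts \eqref{eq:wells} with $\ee=\mu(C)/2$.

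(b)$\Rightarrow$(a). If (a) fails, there are $C$, $t<t'$, $\ee>0$, and $n_1<n_2<\cdots$ such that
\[
\mu(C\cap\{f_{n_k}<t'\})<2^{-k},\qquad\mu(C\cap\{f_{n_k,2^{-k}}<t\})\ge\ee .
\]
Let $N\subset\{n_k\}$ be any index set. By the Borel--Cantelli lemma, $\liminf_{n\in N}f_n\ge t'$ a.e.\ on $C$. The upper limit of the sets $C\cap\{f_{n_k,2^{-k}}<t\}$ with $n_k\in N$ has measure at least $\ee$, and $h_N\le t$ on it. So (b) fails.

(b)$\Rightarrow$(c). By the Borel--Cantelli lemma, used for all rational levels, each index set contained in $N$ contains $N_1$ with $f\le\liminf_{n\in N_1}f_n$ a.e. By (b), there is $N_2\subset N_1$ with $h_{N_2}=\liminf_{n\in N_2}f_n\ge f$ a.e. By Lemma~\ref{lm:id}(i), $\{f_n\}_{n\in N}$ lower semi-converges to $f$ in capacity, and Theorem~\ref{thm:FL} applies.

(c)$\Rightarrow$(d). Take $f=\liminf_{n\in N}f_n$.

(d)$\Rightarrow$(b) under the additional assumptions. Let $N$ be stable. Condition \textbf{T} is automatic, so (d) and formula \eqref{eq:exact} for the sequence $\{f_n\}_{n\in N}$ give
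\[
\int\liminf_{n\in N}f_n\,d\mu\le\int h_N\,d\mu .
\]
The left-hand side is finite by the ordinary Fatou lemma, and $0\le h_N\le\liminf_{n\in N}f_n$. Hence these functions coincide a.e.

Finally, for $-K<t<t'\le K$, condition \eqref{eq:wells} is the same for $f_n$ and $[f_n]_K$. For the other levels it holds trivially for $[f_n]_K$ with $\delta=\ee$. So (a) holds if and only if it holds for all truncations. Apply the equivalence just proved to $[f_n]_K+K$, noting that $\mu_n(\S)\to\mu(\S)$.
\end{proof}

By (b), the absence of thin wells passes from $\mu$ to every measure $\lambda\ll\mu$. The next corollary gives two conditions that can be checked directly.

\begin{corollary}[Sufficient conditions]\label{cor:suff}
Each of the following conditions implies that $\{f_n\}$ has no thin wells with respect to $\mu$.
\begin{itemize}
\item[\rm(i)] The functions are real-valued, and $\lim_{\delta\downarrow0}\limsup_n\mu(f_{n,\delta}<f_n-\eta)=0$ for each $\eta>0$.
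\item[\rm(ii)] $\S$ is a Borel subset of the Euclidean space $\R^d$. For all $t<t'$ and $\mu$-a.e.\ $s$ there is $c>0$ with the following property: for some arbitrarily small $r>0$ there is $\delta>0$ such that, for all large $n$,
\[
f_{n,\delta}(s)<t\quad\Longrightarrow\quad\mu(B_r(s)\cap\{f_n<t'\})\ge c\,\mu(B_r(s)).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from $\{f_{n,\delta}<t\}\subset\{f_n<t'\}\cup\{f_{n,\delta}<f_n-(t'-t)\}$. For (ii), suppose that \eqref{eq:gap} holds for a regular $N$ and a set $C$ of positive measure. By the Lebesgue--Besicovitch differentiation theorem, there is a point $s\in C$ in the support of $\mu$ that has the property in (ii) and satisfies $\mu(B_r(s)\setminus C)=o(\mu(B_r(s)))$ as $r\downarrow0$. By \eqref{eq:reg}, for the radii $r$ in (ii) and all large $n\in N$,
\[
c\,\mu(B_r(s))\le\mu(B_r(s)\setminus C)+\mu(C\cap\{f_n<t'\}).
\]
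Letting $n\to\infty$ and then $r\downarrow0$ gives a contradiction. So statement (b) of Theorem~\ref{thm:wells} holds.
\end{proof}

Lower semi-equicontinuity implies (i), since the sets $\bigcup_n\{f_{n,\delta}<f_n-\eta\}$ then decrease to the empty set. Condition (ii) covers sequences of a different kind.

\begin{example}[Rapid oscillations]
Let $\mu$ be the Lebesgue measure on $(0,1)$ and $f_n(s)=\varphi(s,ns)$, where $\varphi$ is continuous on $[0,1]\times\R$ and $1$-periodic in the second argument. Given $t<t'$, choose $c\in(0,1/4)$ such that $\varphi$ changes by less than $t'-t$ when each argument changes by less than $2c$. Take $\delta=r<c$. If $f_n(s')<t$ for some $s'\in B_r(s)$, then $f_n(z)<t'$ for all $z\in B_r(s)$ with $\operatorname{dist}(nz-ns',\mathbb Z)<c$. For large $n$, uniformly in $s'$, these points occupy a proportion at least $c$ of $B_r(s)$. Thus (ii) holds. For $\varphi(s,y)=\sin2\pi y$, no subsequence satisfies even (i), because $f_{n,\delta}\equiv-1$ for large $n$ while the distribution of $f_n$ does not depend on $n$.
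\end{example}

\subsection{Conditions that do not depend on the limit measure}

Semi-equicontinuity reappears when the classic form is required for many limit measures at once. A real-valued sequence is called \emph{asymptotically lower semi-equicontinuous} at $s$ if
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\,[f_n(s)-f_{n,\delta}(s)]=0 .
\]
Part (i) of the next theorem is a restatement of the known relation between pointwise limits and $\Gamma$-limits; compare \cite{DSW} and \cite[Theorem~3.10]{FKL}. Part (ii) uses the following theorem of Laczkovich~\cite{Lac}: for any sequence of Borel subsets $D_n$ of a Polish space, there is an index set $M$ such that either $\limsup_{n\in M}D_n$ is countable or $\liminf_{n\in M}D_n$ is uncountable.

\begin{theorem}\label{thm:atomless}
Let $\S$ be a Polish space, and let the functions $f_n$ be uniformly bounded.
\begin{itemize}
\item[\rm(i)] The equivalent statements of Theorem~\ref{thm:wells} hold for every $\mu$ if and only if $\{f_n\}$ is asymptotically lower semi-equicontinuous at every point.
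\item[\rm(ii)] They hold for every atomless $\mu$ if and only if each subsequence has a further subsequence that is asymptotically lower semi-equicontinuous at all but countably many points.
\end{itemize}
\end{theorem}

\begin{proof}
Asymptotic lower semi-equicontinuity at $s$ along $N$ implies $h_N(s)=\liminf_{n\in N}f_n(s)$. In view of statement (b) of Theorem~\ref{thm:wells}, this proves sufficiency in both parts.

For necessity in (i), suppose that the property fails at $s$. Then $f_{n_k,1/k}(s)<f_{n_k}(s)-\ee$ for some $\ee>0$ and $n_1<n_2<\cdots$. Hence $h_N(s)\le\liminf_{n\in N}f_n(s)-\ee$ for each index set $N\subset\{n_k\}$, and (b) fails for the Dirac measure at $s$.

For necessity in (ii), pass from the given index set to a regular $N$. Fix $j\in\N$ and put $D_n^j:=\{f_n>h_N+1/j\}$. Suppose that $\liminf_{n\in M}D_n^j$ is uncountable for some index set $M\subset N$. This Borel set carries an atomless probability measure $\mu$. For every index set $M'\subset M$ we then have, $\mu$-a.e.,
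\[
\liminf_{n\in M'}f_n\ge h_N+1/j=h_{M'}+1/j,
\]
contrary to (b). By Laczkovich's theorem, each index set contained in $N$ therefore contains one along which $\limsup D_n^j$ is countable. Apply this successively for $j=1,2,\ldots$, and let $N'$ be a diagonal set. Outside a countable set, $\limsup_{n\in N'}f_n(s)\le h_N(s)$. At each such point,
\[
\limsup_{n\in N'}\,[f_n(s)-f_{n,\delta}(s)]\le h_N(s)-\liminf_{n\in N}f_{n,\delta}(s)\to0\qquad\text{as }\delta\downarrow0 .\qedhere
\]
\end{proof}

\section{Lebesgue's Convergence Theorem for Varying Measures}\label{sec:leb}

We return to ws-convergence and an arbitrary metric space $\S$. The following corollary turns the convergence theorems \cite[Corollaries~5.2 and~5.3]{FKL} into a criterion, and shows that condition \textbf{T} cannot be weakened.

\begin{corollary}[Lebesgue's convergence theorem]\label{cor:leb}
Let $\mu_n$ ws-converge to $\mu$, and let $f\in L^1(\mu)$. Suppose that $\{f_n\}$ and $\{-f_n\}$ lower semi-converge in capacity to $f$ and $-f$, respectively. Then $\int f\,d\mu\le\liminf_n\int f_n\,d\mu_n$ if and only if \textbf{\upshape T} holds. Moreover, $\int f_n\,d\mu_n\to\int f\,d\mu$ if and only if \textbf{\upshape T} holds for both $\{f_n\}$ and $\{-f_n\}$.
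\end{corollary}

\begin{proof}
Applying \eqref{eq:trunc} to both sequences gives $\int[f_n]_K\,d\mu_n\to\int[f]_K\,d\mu$ for every $K$. Hence
\[
\tau_K=\liminf_{n\to\infty}\int f_n\,d\mu_n-\int[f]_K\,d\mu\ \longrightarrow\ \liminf_{n\to\infty}\int f_n\,d\mu_n-\int f\,d\mu\qquad\text{as }K\to\infty .
\]
This proves the first claim. The second follows by applying the first to $\{f_n\}$ and $\{-f_n\}$.
\end{proof}

\end{document}
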